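\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of Finite Sample Guarantees for Online Change Point Detection in Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the dynamics of an unknown linear system can be detected by comparing least squares estimates from two sliding windows. Xin, Chiu and Sundaram gave finite-sample bounds on the false and true alarm probabilities of such a test. In this work, we derive both bounds from one Gaussian integral, without covering arguments or imported concentration theorems. The false alarm theorem is proved exactly as stated. The true alarm theorem, as stated, is false in a narrow range of parameters, and we give a counterexample. We prove it outside that range, with the same threshold and delay and a slightly better probability. In particular, it holds in full once the constant $336$ in one of its hypotheses is replaced by $337$.
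\end{abstract}

\section{Introduction}

An online change point detector watches a stream of data and should raise an alarm soon after the mechanism generating the data changes, but rarely otherwise. Xin, Chiu and Sundaram \cite{xcs} studied this task for linear systems whose unknown matrices may switch many times. Their detector compares two regularized least squares estimates against a data-dependent threshold. Their analysis consists of six lemmas and two imported results: a self-normalized martingale inequality for vector noise, and a lower bound on the smallest eigenvalue of a Gram matrix, quoted from \cite{cassel}.

These two ingredients are usually proved by different methods. The first comes from the method of mixtures \cite{pena,abbasi}, followed by a union bound over a net of the sphere; see, e.g., \cite{sarkar,ziemann}. The multi-output bound of \cite{simpson} needs no net, but it multiplies the log-determinant by the state dimension, so it does not yield the threshold of \cite{xcs}. For the second ingredient, \cite{simchowitz} combines small-ball estimates with a covering, while \cite{sarkar,jedra} combine self-normalized bounds with concentration of the noise covariance. The papers \cite{oliveira,mourtada,tu} average over directions instead of covering them, by means of a PAC-Bayesian inequality. The simplest argument we know, and the closest to ours, is that of Ziemann \cite{ziemann}. It bounds a Laplace transform in a fixed direction by successive conditioning, and then uses a Chernoff bound, a net, and an upper tail estimate for the Gram matrix.

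Our observation is that the method of mixtures supplies the second ingredient as well. With an exponential test function, the mixture controls the estimation error. With a power of the norm as test function, the same integral controls the smallest eigenvalue. The mixture itself is due to \cite{pena,abbasi}; we are not aware of this second use of it.

Our eigenvalue bound depends logarithmically on the size of the state, as do those of \cite{simchowitz,ziemann}. The bound used in \cite{xcs} has no such dependence, and it fails for systems with a repeated explosive eigenvalue. Such systems are known to be degenerate for least squares \cite{nielsen,phillips,sarkar}. We show that they also contradict the true alarm theorem of \cite{xcs}, so some change to its statement is unavoidable. Statements and numbering of \cite{xcs} refer throughout to its arXiv version.

The contributions of this paper are the following.
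\begin{itemize}
\item We give a self-contained analysis of the detector of \cite{xcs} in three short lemmas. Apart from elementary facts about Gaussians and matrices, it uses only Markov's inequality and Stirling's lower bound.
\item We recover \cite[Theorem~1]{xcs} in full, and \cite[Theorem~2]{xcs} in all cases but one. The exception requires both that one of its hypotheses be within $0.3\%$ of equality and that the bound on the state be exponentially large in the window length. We show that the theorem can fail in that case.
\end{itemize}

\section{Mathematical Notation and Terminology}

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\lmin(\cdot)$ for the smallest eigenvalue, $\tr(\cdot)$ for the trace, and $I$ for an identity matrix. The Gaussian law with mean $\mu$ and covariance $\Sigma$ is $\mathcal N(\mu,\Sigma)$. Logarithms are natural. Stirling's lower bound states that $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ for $x>0$. For $g\sim\mathcal N(0,1)$ and $N\ge2$, it gives
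\begin{equation}\label{moment}
\E|g|^{N-1}=\frac{2^{(N-1)/2}\,\Gamma(N/2)}{\sqrt\pi}\ge\sqrt{\frac2e}\Big(\frac Ne\Big)^{(N-1)/2}.
\end{equation}

\section{Problem formulation and algorithm}

The model and the detector are those of \cite{xcs}. The state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^p$, with $n,p\ge1$, satisfy
\[
x_{k+1}=\Theta_kz_k+w_k,\qquad \Theta_k=\begin{bmatrix}A_k&B_k\end{bmatrix},\qquad z_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad k\ge0 .
\]
The initial state $x_0$, the inputs $u_k\sim\mathcal N(0,\sigma_u^2I)$ and the noise vectors $w_k\sim\mathcal N(0,\sigma_w^2I)$ are mutually independent. The matrices $\Theta_k$ are deterministic, and the user knows bounds $b_{\sigma_w}\ge\sigma_w$ and $b_\Theta\ge\sup_k\|\Theta_k\|$. We abbreviate
\[
d=n+p,\qquad \sigma=\min(\sigma_w,\sigma_u)>0,\qquad b=b_{\sigma_w}.
\]
A \emph{change point} is a time $k\ge1$ with $\Theta_k\ne\Theta_{k-1}$.

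Fix an integer $N\ge2$, a regularization parameter $\lambda>0$ and a level $\delta\in(0,1)$, and put $L=\log(2\cdot9^n/\delta)$. A \emph{window} is a set $J$ of $N-1$ consecutive positive integers. Given $J$, let $X$, $Z$ and $W$ have columns $x_{t+1}$, $z_t$ and $w_t$ for $t\in J$, and set
\[
G=ZZ',\qquad V=G+\lambda I,\qquad D_\alpha=\det(I+G/\alpha)\quad(\alpha>0).
\]
The \emph{estimate} and the \emph{radius} of the window are
\begin{equation}\label{radius}
\hat\Theta=XZ'V^{-1},\qquad
r=\frac{b\sqrt{\frac{32}{9}\big(L+\frac12\log D_\lambda\big)}}{\sqrt{\lmin(V)}}+\frac{\lambda b_\Theta}{\lmin(V)} .
\end{equation}
At time $k\ge2N-1$, the detector uses the \emph{reference window} $\{k-2N+2,\dots,k-N\}$ and the \emph{test window} $\{k-N+2,\dots,k\}$. Its statistic and threshold are
\[
T_k=\|\hat\Theta_k^{ref}-\hat\Theta_k^{test}\|,\qquad \gamma_k=r_k^{ref}+r_k^{test}.
\]
In Algorithm~\ref{alg}, $S_k$ records the time of the latest alarm.

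\begin{algorithm}[H]
\caption{The detector of \cite{xcs}}\label{alg}
\begin{algorithmic}[1]
\State $S_{2N-2}\gets0$
\For{$k=2N-1,2N,\dots$}
\If{$T_k\ge\gamma_k$ and $k-S_{k-1}>2N-2$}
\State raise an alarm and set $S_k\gets k$
\Else
\State $S_k\gets S_{k-1}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Sufficiently Separated Change Point]
A change point $k^*$ is \emph{sufficiently separated} if its distance from $0$ and from every other change point is at least $4N-1$.
\end{definition}

\section{Finite Sample Analysis of Algorithm~\ref{alg}}

Section~\ref{sec:inter} treats a single window, and Section~\ref{sec:main} deduces the guarantees for the detector. We keep the standing assumption of \cite{xcs}, which is needed only for true alarms.

\begin{assumption}\label{ass}
There is $\beta>0$ with $\E\|x_k\|^2\le\beta$ for every $k\ge0$.
\end{assumption}

We write
\[
K=\frac{\beta+p\sigma_u^2}{\sigma^2}\ge1,\qquad C_1=(N-1)(\beta+p\sigma_u^2)=(N-1)K\sigma^2,
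\]
so that $\E\tr G\le C_1$ for every window.

\subsection{Intermediate results}\label{sec:inter}

Fix a window $J$, and let $\xi\sim\mathcal N(0,I)$ in $\mathbb R^d$ be independent of the trajectory. The first lemma is the Gaussian mixture of \cite{pena,abbasi}, written for an arbitrary test function.

\begin{lemma}\label{mix}
Let $f(v)\ge0$ be a measurable function of $v\in\mathbb R^d$ and of the trajectory. Suppose $\E[f(v)e^{-v'Gv/2}]\le1$ for each fixed $v$. Then, for every $\alpha>0$,
\[
\E\Big[D_\alpha^{-1/2}\,f\big((G+\alpha I)^{-1/2}\xi\big)\Big]\le1 .
\]
\end{lemma}

\begin{proof}
Average the hypothesis over $v\sim\mathcal N(0,\alpha^{-1}I)$. By Tonelli's theorem,
\[
\E\Big[\Big(\frac{\alpha}{2\pi}\Big)^{d/2}\int f(v)\,e^{-v'(G+\alpha I)v/2}\,dv\Big]\le1 .
\]
Now substitute $v=(G+\alpha I)^{-1/2}\xi$, whose Jacobian is $\alpha^{-d/2}D_\alpha^{-1/2}$.
\end{proof}

An exponential test function shows that $r$ is a confidence radius. The volume comparison that normally bounds the size of a net is used here directly.

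\begin{lemma}\label{conf}
If $\Theta_t=\Theta$ for all $t\in J$, then $P(\|\hat\Theta-\Theta\|<r)\ge1-\delta/2$.
\end{lemma}

\begin{proof}
Fix $y$ in the unit ball of $\mathbb R^n$ and take $f(v)=\exp(v'ZW'y/b)$. Then
\[
f(v)e^{-v'Gv/2}=\prod_{t\in J}\exp\Big(\frac{(v'z_t)(y'w_t)}{b}-\frac{(v'z_t)^2}{2}\Big).
\]
The variable $y'w_t/b$ is centered Gaussian with variance at most $1$, and is independent of $z_t$ and of the earlier factors. Each factor therefore has conditional mean at most $1$, and Lemma~\ref{mix} applies with $\alpha=\lambda$. Put $H=V^{-1/2}ZW'/b$, so that $f(V^{-1/2}\xi)=e^{\xi'Hy}$. Integrating out $\xi$ gives
\begin{equation}\label{fixedy}
\E\big[D_\lambda^{-1/2}e^{\|Hy\|^2/2}\big]\le1 .
\end{equation}
If $y_*$ is a unit top right singular vector of $H$, then $\|Hy\|\ge\|H\|\,|y_*'y|\ge\frac34\|H\|$ on the ball with center $\frac78y_*$ and radius $\frac18$. Whatever $y_*$ is, this ball fills a fraction $8^{-n}$ of the unit ball. Averaging \eqref{fixedy} over the unit ball thus gives
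\[
\E\big[D_\lambda^{-1/2}e^{9\|H\|^2/32}\big]\le8^n .
\]
By Markov's inequality, $\|H\|^2<\frac{32}9(L+\frac12\log D_\lambda)$ except with probability at most $8^ne^{-L}\le\delta/2$. Finally, $X=\Theta Z+W$ gives $\hat\Theta-\Theta=bH'V^{-1/2}-\lambda\Theta V^{-1}$, and taking norms proves the claim.
\end{proof}

A power of the norm as test function shows that the window is well excited. The one-step estimate \eqref{onestep} is of the kind commonly used to tensorize small-ball bounds; cf.\ \cite{rv,mourtada,ziemann}.

\begin{lemma}\label{exc}
Let $\varepsilon\in(0,1)$ and $N\ge d\log(32\sqrt K/\varepsilon)$. With probability at least $1-\varepsilon/2$,
\[
\tr G\le4C_1/\varepsilon\qquad\text{and}\qquad\lmin(G)\ge N\sigma^2/42 .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, the trace bound fails with probability at most $\varepsilon/4$. Let $F$ be the event that the trace bound holds and the eigenvalue bound fails. We show that $P(F)\le\varepsilon/4$.

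Fix $v\ne0$ and $t\ge1$. Given $z_0,\dots,z_{t-1}$, the variable $v'z_t$ is Gaussian with variance at least $\sigma^2\|v\|^2$, so its density is at most $1/(\sqrt{2\pi}\,\sigma\|v\|)$. Hence
\begin{equation}\label{onestep}
\E\big[\sigma\|v\|\,e^{-(v'z_t)^2/2}\,\big|\,z_0,\dots,z_{t-1}\big]\le1 .
\end{equation}
By successive conditioning over $t\in J$, Lemma~\ref{mix} applies to $f(v)=(\sigma\|v\|)^{N-1}$. Keeping only the component of $\xi$ along a bottom eigenvector of $G$, and using \eqref{moment}, we obtain
\begin{equation}\label{key}
\sqrt{\frac2e}\;\E\bigg[D_\alpha^{-1/2}\Big(\frac{N\sigma^2}{e\,(\lmin(G)+\alpha)}\Big)^{(N-1)/2}\bigg]\le1 .
\end{equation}

Take $\alpha=N\sigma^2/126$. On $F$, the fraction in parentheses is at least $63/(2e)>e^{2.4}$. Also on $F$, the inequality of arithmetic and geometric means and $d\ge2$ give $D_\alpha^{1/d}\le1+\tr G/(d\alpha)\le256K/\varepsilon$. The hypothesis forces $N\ge7$, so $\sqrt{2/e}\,e^{1.2(N-1)}\ge e^{1.2N-1.4}\ge e^N$. Therefore \eqref{key} yields
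\[
P(F)\le e^{-N}(256K/\varepsilon)^{d/2}\le(\sqrt\varepsilon/2)^d\le\varepsilon/4 .\qedhere
\]
\end{proof}

\subsection{Main results: Probabilities of false and true alarms}\label{sec:main}

The first result is \cite[Theorem~1]{xcs}.

\begin{theorem}[Probability of False Alarm]\label{false}
If $k\ge2N-1$ and $\Theta_k=\Theta_{k-1}=\dots=\Theta_{k-2N+1}$, then $P(S_k=k)\le\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{conf}, with probability at least $1-\delta$ both estimates at time $k$ lie strictly within their radii of $\Theta_k$. Then $T_k<\gamma_k$, and no alarm is raised.
\end{proof}

For a change point $k^*$ of size $\Delta=\|\Theta_{k^*}-\Theta_{k^*-1}\|$, define
\begin{equation}\label{params}
M=N\sigma^2+42\lambda,\qquad
\kappa=\frac{336\lambda b_\Theta}{\Delta M},\qquad
a=\frac{\Delta\sqrt M}{100\,b\sqrt d},\qquad
s=a-\sqrt{\frac Ld},\qquad
\delta_e=\frac{8C_1}{\lambda e^{s}} .
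\end{equation}
This is exactly the $\delta_e$ of \cite{xcs}, and $\kappa\le1$ is a rearrangement of their condition
\begin{equation}\label{c336}
N\ge\frac{336\lambda b_\Theta}{\Delta\sigma^2}-\frac{42\lambda}{\sigma^2}.
\end{equation}

\begin{theorem}[Probability of True Alarm]\label{true}
Let $k^*$ be a sufficiently separated change point. Suppose that \eqref{c336} holds and that $N\ge N_0:=d\log(32\sqrt K/\delta_e)$. Then
\begin{equation}\label{concl}
P\Big(\bigcup_{t=k^*}^{k^*+N-2}\{S_t=t\}\Big)\ge1-(N+1)\delta-\delta_e .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\delta_e<1$. From $\kappa\le1$ and $\Delta\le2b_\Theta$ we get $M\ge168\lambda$, so $\lambda\le N\sigma^2/126\le(N-1)\sigma^2$. Consequently
\begin{equation}\label{sbig}
s=\log\frac{8C_1}{\lambda\delta_e}\ge\log(8K)>2 .
\end{equation}

Let $\tau=k^*+N-2$. At time $\tau$, the system matrix equals $\Theta_{k^*-1}$ throughout the reference window and $\Theta_{k^*}$ throughout the test window. With probability at least $1-\delta-\delta_e$, both windows satisfy the conclusions of Lemma~\ref{conf} and of Lemma~\ref{exc} with $\varepsilon=\delta_e$. On this event, each window has $\lmin(V)\ge M/42$ and $D_\lambda\le(1+e^s/2)^d\le e^{ds}$. Since $s>2$,
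\[
\sqrt{L+\tfrac12\log D_\lambda}\le\sqrt L+s\sqrt d=\frac{\Delta\sqrt M}{100\,b}.
\]
Substituting into \eqref{radius}, each radius satisfies
\[
r\le\sqrt{\frac{32\cdot42}{9}}\,\frac{\Delta}{100}+\frac{\kappa\Delta}{8}\le\frac\Delta8+\frac\Delta8 .
\]
Thus $\gamma_\tau\le\Delta/2$, and the triangle inequality gives $T_\tau\ge\Delta-\gamma_\tau\ge\gamma_\tau$.

An alarm is therefore raised at $\tau$ unless $S_{\tau-1}\ge\tau-(2N-2)=k^*-N>0$. In either case there is an alarm in $[k^*-N,\tau]$. By separation, Theorem~\ref{false} applies at each of the $N$ times $k^*-N,\dots,k^*-1$, so an alarm at one of them has probability at most $N\delta$. This proves \eqref{concl}.
\end{proof}

We now compare this with \cite[Theorem~2]{xcs}. That theorem asserts \eqref{concl}, with $2N+1$ in place of $N+1$, for a sufficiently separated change point under the hypotheses
\begin{equation}\label{orig}
\text{\eqref{c336} holds},\qquad N\ge\max(42,N_1),\qquad\lambda\le\frac{4C_1}{e\delta_e},
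\end{equation}
where
\begin{align}
N_1&=200d\Big(\log\frac{7\lambda}{C_1}+\frac{\Delta\sqrt M}{50\,b\sqrt d}-\frac{168\lambda b_\Theta}{50\,b\sqrt{dM}}\Big)\notag\\
&=200d\Big(\log\frac{56}{\delta_e}+\sqrt{\frac Ld}+(1-\kappa)a\Big).\label{N1}
\end{align}
The second form holds because the three terms in the first are $\log(56/\delta_e)-s$, $2a$ and $-\kappa a$. The following corollary amounts to checking that $N\ge N_0$, which is done in the appendix.

\begin{corollary}\label{cor}
Let $k^*$ be a sufficiently separated change point, and assume \eqref{orig}. Then \eqref{concl}, and hence the conclusion of \cite[Theorem~2]{xcs}, holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\kappa\le336/337$, that is, \eqref{c336} holds with $337$ in place of $336$;
\item[(b)] $N\ge d\log K$.
\end{enumerate}
\end{corollary}

\begin{remark}
\textbf{Interpretation of Theorem~\ref{true} and Corollary~\ref{cor}.} The algorithm, the threshold, the delay $N-2$ and the term $\delta_e$ are unchanged from \cite{xcs}. Theorem~\ref{true} does not need the conditions $N\ge42$ and $\lambda\le4C_1/(e\delta_e)$. The only instances of \cite[Theorem~2]{xcs} left out by Corollary~\ref{cor} have both $336/337<\kappa\le1$ and $K>e^{N/d}$. Section~\ref{sec:ex} shows that no proof can cover all of these.

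\textbf{Other distributions.} Lemma~\ref{conf} uses only that $w_t$ is conditionally sub-Gaussian with parameter $b^2$, given $z_t$ and the past. Theorem~\ref{false} thus retains the extension to sub-Gaussian noise and general inputs noted in \cite{xcs}.
\end{remark}

\section{A counterexample}\label{sec:ex}

Assumption~\ref{ass} allows the system to be explosive for a finite time. If $A_k$ is a large multiple of the identity, the states lie almost on a line through the origin; this is the degeneracy studied in \cite{nielsen,phillips}. The bias term of the threshold then stays too large for any alarm to be raised.

\begin{proposition}\label{counter}
There is a system satisfying Assumption~\ref{ass}, with a sufficiently separated change point $k^*$ satisfying \eqref{orig}, for which
\[
1-(2N+1)\delta-\delta_e>0.87\qquad\text{but}\qquad P\Big(\bigcup_{t=k^*}^{k^*+N-2}\{S_t=t\}\Big)<10^{-6}.
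\]
\end{proposition}

\begin{proof}
Take $n=2$, $p=1$, $\sigma_w=\sigma_u=b=\lambda=1$, $x_0=0$, $N=10^6$, $\delta=10^{-8}$ and $k^*=4N-1$. Let $R\ge1$ be large, put $b_\Theta=(N+42)R/336$ and $e_1=(1,0)'$, and set
\[
\Theta_k=\begin{cases}
[\,RI\quad 0\,],&k<k^*,\\
[\,RI\quad Re_1\,],&k^*\le k<2k^*,\\
[\,0\quad b_\Theta e_1\,],&k\ge2k^*.
\end{cases}
\]

\emph{The hypotheses hold.} The change point $k^*$ is sufficiently separated, $\Delta=R$, $\kappa=1$, and $b_\Theta=\max_k\|\Theta_k\|$. Let $\beta=e^s/(80(N-1))-1$, which makes $\delta_e=1/10$. By \eqref{params}, $\beta$ grows exponentially in $R$. Since $A_k=0$ for $k\ge2k^*$, the quantity $\sup_k\E\|x_k\|^2$ is bounded by a polynomial in $R$. So Assumption~\ref{ass} and $\lambda\le4C_1/(e\delta_e)$ hold for large $R$. As $L<24$, \eqref{N1} gives $N_1=600(\log560+\sqrt{L/3})<6000$. Thus \eqref{orig} holds, and $1-(2N+1)\delta-\delta_e>0.87$.

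\emph{A likely event.} Let $\omega=\sum_{t=0}^{2k^*-1}\|w_t\|$ and $U=\sum_{t=k^*}^{k^*+N-2}u_t^2$. Neither depends on $R$, and Chebyshev's inequality gives $P(U>4N)\le2/(9N)$. For large $R$, the event
\[
\omega\le R/1000,\qquad U\le4N
\]
therefore has probability greater than $1-10^{-6}$. Work on this event, and fix $k\in[k^*,k^*+N-2]$.

\emph{The threshold is large.} Solving the dynamics backwards, for $t<k^*$ we have
\[
x_t=R^{t-k^*}x_{k^*}-\sum_{j=t}^{k^*-1}R^{t-j-1}w_j .
\]
If $q\in\mathbb R^2$ is a unit vector orthogonal to $x_{k^*}$, it follows that $|q'x_t|\le\omega/R$. The reference window at time $k$ lies before $k^*$. Testing its Gram matrix on $(q',0)'$ gives
\begin{equation}\label{small}
\lmin(G)\le N\omega^2/R^2\le1 .
\end{equation}
Hence $\lmin(V)\le2$ for this window, and $\gamma_k\ge b_\Theta/2>1400R$.

\emph{The statistic is smaller.} In each window write $X=[\,RI\ \ 0\,]Z+Y$. Then $\|Y\|\le\omega$ for the reference window and $\|Y\|\le\omega+R\sqrt U$ for the test window. Since $\lambda=1$, the singular value decomposition of $Z$ shows that $\|GV^{-1}\|\le1$ and $\|Z'V^{-1}\|\le1/2$. Thus $\|\hat\Theta\|\le R+\|Y\|/2$ in each window, and
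\[
T_k\le2R+\omega+R\sqrt U/2<1003R<\gamma_k .
\]
No alarm is raised at any such $k$.
\end{proof}

\begin{remark}
Inequality \eqref{small} locates the error. It contradicts \cite[Lemma~3]{xcs}, which would give $\lmin(G)\ge N/42$ with high probability, and so also the result of \cite{cassel} in the form quoted as \cite[Lemma~8]{xcs}. The example does not rely on $\beta$ being a loose bound. The estimates of $T_k$ and $\gamma_k$ hold for any $x_0$, so one may take $x_0=ce_1$, with $c$ chosen by continuity to make $\sup_k\E\|x_k\|^2=\beta$.
\end{remark}

\section{Conclusion}

We analyzed the two-window detector of \cite{xcs} through a single Gaussian mixture. One test function gives the confidence radius, and another gives the excitation bound. This proves the false alarm theorem as stated, and the true alarm theorem after a small correction that cannot be omitted. Since \eqref{key} uses only a bound on the conditional densities of the one-dimensional projections of the regressors, it may also be useful for systems with non-Gaussian noise.

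\section*{Appendix}
\subsection*{Proof of Corollary~\ref{cor}}

We may assume $\delta_e<1$. Inequality \eqref{sbig} used only this and $\kappa\le1$, so $a\ge s\ge\log K\ge0$. By \eqref{N1} and the definition of $N_0$,
\[
N\ge N_1\ge200d\log\frac{56}{\delta_e}+200(1-\kappa)\,d\log K,
\qquad
N_0=d\log\frac{32}{\delta_e}+\frac12\,d\log K .
\]
In case (a), $200(1-\kappa)\ge200/337>1/2$, so $N_0\le N_1\le N$. In case (b), $N_0\le N/200+N/2\le N$. In both cases Theorem~\ref{true} applies. \qed

\end{document}
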